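# Thresholding Bandits with the Sharp Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose IdleKL, an anytime and parameter-free algorithm for the fixed-budget thresholding bandit problem (TBP). It pulls the arm that has gathered the least evidence per time-step spent on the *other* arms. For rewards in $[0,1]$ with unknown gaps $\Delta_i$ and variances $\sigma_i^2$, we prove an explicit finite-time bound of the form $\exp(-(1-o(1))T/H)$ on the probability of mis-classification, where $H\le\sum_i(2\sigma_i^2/\Delta_i^2+2/\Delta_i)$. No algorithm can improve the constant in this exponent. The bound strengthens that of AugUCB, settles the constant left open by later variance-aware algorithms, and multiplies the best known exponent for APT by at least four. We also obtain a finer exponent, which depends on the whole reward distributions and is sharp as the number of arms grows. For Gaussian arms with known variances, the same sampling rule strictly beats the best static allocation on every instance, although that allocation is given the gaps.

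## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses among a set $\mathcal A$ of $K$ arms. Each pull of arm $i$ returns an independent sample from an unknown distribution $\nu_i$ with mean $r_i$. In pure exploration the samples matter only through a decision made at the end. In the TBP this decision is a classification. Given a threshold $\tau$ and $T$ pulls, the learner returns an estimate $\hat S_\tau$ of $S_\tau=\{i:r_i\ge\tau\}$. The loss is $\mathcal L(T)=\mathbb I(\hat S_\tau\ne S_\tau)$, so $\mathbb E[\mathcal L(T)]$ is the probability that some arm is mis-classified.

For good algorithms this probability decays exponentially. The *error exponent* on the instance $\nu=(\nu_i)_{i\in\mathcal A}$ is
$$\mathcal E(\nu)=\liminf_{T\to\infty}-\frac1T\log\mathbb E[\mathcal L(T)].$$
A constant factor lost in the exponent is the same factor lost in the budget. Existing guarantees all lose such a factor, and it is natural to regard it as the price of learning the gaps and variances. We show that this price need not be paid.

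### 1.1 Related Work

The complexity terms below are defined in Section 3. Earlier work on the fixed-budget TBP falls into two groups.

*1. Mean-based algorithms.* Locatelli et al. [2016] introduced APT and showed that the exponent is of order $1/H_1$ when only the gaps are taken into account. Tao et al. [2019] studied the expected number of mistakes. Ouhamma et al. [2021] gave a common analysis of index algorithms. It yields the exponent $1/(2H_1)$ for a variant of APT on $[0,1]$, which is the best constant we know of. This is a quarter of what Hoeffding's inequality gives for a static allocation tuned to the gaps. They also observed adaptive rules beating that oracle, in simulations and on a toy family in which a single sample can reveal an arm's class.

*2. Variance-aware algorithms.* Mukherjee et al. [2017] proposed AugUCB, with exponent $1/(4096\log(K\log K)H_{\sigma,2})$, and asked for an anytime version. Their benchmark UCBEV, adapted from Gabillon et al. [2011], needs the complexity as an input. The closest result to ours is that of Zhong et al. [2017]. Their EVT algorithm has a parameter-free anytime version with exponent of order $1/H_{\rm EVT}$, stated with an unspecified constant. They also prove that no algorithm can guarantee more than $10/H_{\rm EVT}$.

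Whether one algorithm can match the best static allocation [Glynn and Juneja, 2004] on all instances was studied for general identification tasks by Degenne [2023]. For best-arm identification with $K\ge3$ it cannot, even with Gaussian rewards [Goldberger, 2026]. Tracking the optimal proportions can even destroy exponential decay [Li and Wan, 2026].

### 1.2 Our Contribution

Theorem 1 bounds the loss of IdleKL at every budget, with exponent $1/H$, where
$$H\le\min\{H_{\sigma,1},\ 2H_{\rm EVT},\ H_1/2\}.$$
Table 1 compares the guarantees.

**Table 1: IdleKL and earlier guarantees, for rewards in $[0,1]$.**

| Algorithm | Guaranteed exponent | Inputs besides $\tau$ |
|---|---|---|
| AugUCB [Mukherjee et al., 2017] | $1/(4096\log(K\log K)H_{\sigma,2})$ | $T$ |
| UCBEV (as quoted there) | $1/(512H_{\sigma,1})$ | $T$, $H_{\sigma,1}$ |
| EVT$_{pf}$ [Zhong et al., 2017] | $\Omega(1/H_{\rm EVT})$ | none |
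| APT variant [Ouhamma et al., 2021] | $1/(2H_1)$ | none |
| **IdleKL** | $\Gamma\ge 1/H\ge\max\{1/(2H_{\rm EVT}),\,2/H_1\}$ | none |

Theorem 2 gives the finer exponent $\Gamma$. It also shows that Gaussian thresholding, unlike best-arm identification, admits an algorithm that is strictly better than the static oracle everywhere. Theorem 3 shows that neither $1/H$ nor $\Gamma$ can be multiplied by a constant greater than one.

The new ingredient is the division of an arm's evidence by its idle time. It produces a deterministic inequality between the arms, (2) below, from which all our upper bounds follow.

Section 2 describes the algorithm and Section 3 contains the theorems and proofs. Section 4 evaluates the guarantees on examples, and Section 5 concludes.

## 2 The IdleKL Algorithm

**Notation and assumptions:** We assume $K\ge2$ and $\Delta_i=|r_i-\tau|>0$ for all $i$. Except in Theorem 2(b), rewards lie in $[0,1]$ and $\tau\in(0,1)$. Arm $i$ has variance $\sigma_i^2$, and its $z$-th pull returns $X_{i,z}$. The variables $X_{i,z}$ are independent and are defined whether or not they are observed. After $t$ time-steps, arm $i$ has been pulled $n_i(t)$ times and has empirical mean $\hat r_i(t)$. Logarithms are natural, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws.

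Let $\Lambda=[-\frac1{1-\tau},\frac1\tau]$. The *evidence* of arm $i$ after $n$ samples and its running maximum are
$$G_{i,n}=\max_{\lambda\in\Lambda}\sum_{z=1}^n\log\big(1+\lambda(X_{i,z}-\tau)\big),\qquad M_{i,n}=\max_{0\le m\le n}G_{i,m}.$$
Both are nonnegative and vanish at $n=0$. The statistic $G_{i,n}/n$ is the empirical divergence of Honda and Takemura [2010], written in dual form. It adapts to the variance without estimating it separately.

**The Algorithm:** Like APT, IdleKL pulls the arm with the smallest index. The index divides $M_{i,n_i(t)}$ by the idle time $t-n_i(t)\ge1$. An arm that holds a large share of the budget is therefore released at a lower level of evidence than the others.

> **Algorithm 1: IdleKL**
>
> **Input:** threshold $\tau$.
>
> Pull each arm once.
>
> **For** $t=K,K+1,\dots$, pull at step $t+1$ any arm in
> $$\arg\min_{i\in\mathcal A}\ \frac{M_{i,n_i(t)}}{t-n_i(t)}.$$
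>
> **Output** (at any time $T\ge K$): $\hat S_\tau=\{i:\hat r_i(T)\ge\tau\}$.

A step requires $O(K)$ comparisons and one concave maximization in a single variable, for the arm just pulled.

## 3 Theoretical Results

The complexity terms of the earlier papers are
$$H_1=\sum_i\frac1{\Delta_i^2},\qquad H_{\rm EVT}=\sum_i\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big),\qquad H_{\sigma,1}=\sum_i\frac1{\tilde\Delta_i^{2}},\qquad H_{\sigma,2}=\max_i\frac{i}{\tilde\Delta_{(i)}^{2}}.$$
Here $\tilde\Delta_i^2=\Delta_i^2/(\sigma_i+\sqrt{\sigma_i^2+16\Delta_i/3})$, and the $\tilde\Delta_{(i)}$ are in increasing order. Our bound uses
$$H=\sum_ih_i,\qquad h_i=\min\Big\{\frac{2\sigma_i^2}{\Delta_i^2}+\frac2{\Delta_i},\ \frac1{2\Delta_i^2}\Big\}.$$
Clearly $H\le2H_{\rm EVT}$ and $H\le H_1/2$. Since $2\sigma_i^2\le\sigma_i$ and $2\Delta_i\le\sqrt{16\Delta_i/3}$, we also have
$$H\le H_{\sigma,1}\le(1+\log K)H_{\sigma,2}.\tag{1}$$

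We need two further quantities. With $Y_i=X_{i,1}-\tau$, let
$$d_i=-\log\inf_{\eta\in\mathbb R}\mathbb E\,e^{\eta Y_i},\qquad D_i(w)=\sup_{\lambda\in\operatorname{int}\Lambda}-\log\mathbb E\,(1+\lambda Y_i)^{-w/(1-w)}\quad(0\le w<1),$$
and set $D_i(1)=d_i$. The number $d_i\in(0,\infty]$ is the Cramér rate of arm $i$ at $\tau$. For a Bernoulli arm, $D_i(w)$ is the Rényi divergence of order $w$ of $\mathrm{Ber}(\tau)$ from $\mathrm{Ber}(r_i)$.

Our main result is the following.

**Theorem 1.** *Suppose $x=(T-2K)/H\ge1$. Then IdleKL satisfies*
$$\mathbb E[\mathcal L(T)]\le48\,x\,\exp\Big(-x+2\sqrt{x\log\big(K\lceil x\log(T+1)\rceil\big)}\Big).$$
*In particular, $\mathcal E(\nu)\ge1/H$.*

**Proof.** The proof has four modules. The first shows that every arm's evidence dominates a weighted sum of the evidence of the others. The second shows that evidence is unlikely to grow slowly. The third shows that a mis-classified arm is unlikely to have many samples or much evidence. The fourth combines them. Throughout, $N=\lceil x\log(T+1)\rceil$.

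**Balance of Evidence:** Let $m_i=n_i(T)-1$. We claim that on every sample path and for every arm $j$,
$$\sum_{i\ne j}\frac{m_i}{T-m_i}\,M_{i,m_i}\le M_{j,n_j(T)}.\tag{2}$$
The argument uses only that $M_{i,n}$ is nondecreasing in $n$ and $M_{i,0}=0$.

Write $p_i(t)=n_i(t)/t$. The algorithm minimizes $I_i(t)=M_{i,n_i(t)}/(1-p_i(t))$. As in Ouhamma et al. [2021], we look at the time when the smallest index peaks. Let $L=\max_{K\le t<T}\min_iI_i(t)$, attained at $t=s$.

If $m_i\ge1$, the last pull of arm $i$ occurs at some step $t+1$ with $K\le t<T$. At that time $n_i(t)=m_i$ and $I_i(t)\le L$, so $M_{i,m_i}\le L(1-m_i/t)$. Hence
$$M_{i,m_i}\le L(1-m_i/T).\tag{3}$$
This also holds if $m_i=0$. If $L=0$, (2) follows at once, so assume $L>0$.

We next show that $m_i/T\le p_i(s)$. This is clear if $m_i\le n_i(s)$. Otherwise $M_{i,m_i}\ge M_{i,n_i(s)}\ge L(1-p_i(s))$, and comparison with (3) gives the same conclusion. Therefore
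$$\sum_{i\ne j}\frac{m_i}{T-m_i}M_{i,m_i}\le L\sum_{i\ne j}\frac{m_i}T\le L(1-p_j(s))\le M_{j,n_j(s)}\le M_{j,n_j(T)}.$$

**Growth of Evidence:** Fix an arm and drop its subscript. By the reflection $(X,\tau)\mapsto(1-X,1-\tau)$ we may assume $r>\tau$. Let $w\in(0,1)$ and $\theta=w/(1-w)$. Bounding $G_n$ from below by its value at a fixed $\lambda$, as in Honda and Takemura [2015], gives
$$\mathbb E\,e^{-\theta G_n}\le e^{-nD(w)}.\tag{4}$$
We show that
$$d\ge D(w)\ge w/h.\tag{5}$$
Letting $w\to1$ then also gives $d\ge1/h$. The first inequality follows from $(1+\lambda Y)^{-\theta}\ge e^{-\theta\lambda Y}$. For the second we treat the two terms in the definition of $h$ in turn.

For the first term, put $v=\mathbb EY^2=\sigma^2+\Delta^2$, $\eta=\Delta/(v+\tau\Delta)<1/\tau$ and $\lambda=\eta/(1+\theta)$. For all $u\ge-\lambda\tau$,
$$(1+u)^{-\theta}\le1-\theta u+\frac{\theta(1+\theta)u^2}{2(1-\eta\tau)}.$$
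For $u\ge0$ this is Taylor's theorem. For $u<0$, successive terms of the binomial series have ratio $\frac{\theta+k}{k+1}|u|\le(1+\theta)\lambda\tau=\eta\tau$, and we sum a geometric series.

Now take $u=\lambda Y$. Since $\theta\lambda=w\eta$ and $\eta v/(1-\eta\tau)=\Delta$,
$$\mathbb E(1+\lambda Y)^{-\theta}\le1-w\eta\Delta+\frac{w\eta^2v}{2(1-\eta\tau)}=1-\frac{w\Delta^2}{2(\sigma^2+r\Delta)}.$$
As $r\le1$, we get $D(w)\ge w\Delta^2/(2\sigma^2+2\Delta)$.

For the second term, write $\lambda=(q-\tau)/(\tau(1-\tau))$ with $q\in(0,1)$. Convexity in $X$ gives
$$\mathbb E(1+\lambda Y)^{-\theta}\le r\Big(\frac q\tau\Big)^{-\theta}+(1-r)\Big(\frac{1-q}{1-\tau}\Big)^{-\theta}.$$
Let $Z=r^{1-w}\tau^w+(1-r)^{1-w}(1-\tau)^w$ and choose $q=r^{1-w}\tau^w/Z$. (If $r=1$, let $q\uparrow1$.) The right side becomes $Z^{1/(1-w)}$. By Pinsker's inequality,
$$-\log Z=(1-w)\,\mathrm{kl}(q,r)+w\,\mathrm{kl}(q,\tau)\ge2(1-w)(q-r)^2+2w(q-\tau)^2\ge2w(1-w)\Delta^2.$$
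Thus $D(w)\ge2w\Delta^2$, which completes the proof of (5).

Let $a=\sqrt{n/h}$ and $0<z<a$. Apply Markov's inequality, (4) and (5) with $w=z/a$ to get
$$\mathbb P\big(\sqrt{G_n}<\sqrt{n/h}-z\big)\le e^{\theta(a-z)^2-wa^2}=e^{-z^2}.\tag{6}$$
The bound $e^{-z^2}$ also holds for $z\ge a$, because the event is then empty.

To make (6) uniform in $n$ we use a geometric grid, as in Garivier and Cappé [2011]. Let $b=\sqrt{\log(KN)}$. Since $T>4$, we have $N\ge2$ and $b>1$. Define
$$\zeta_i=\max_{0\le n\le T}\Big(\sqrt{(1-1/x)\,n/h_i}-\sqrt{M_{i,n}}-b\Big)_+.$$
For every $n\in\{1,\dots,T\}$, one of the points $n'=\lceil e^{k/x}\rceil$, $0\le k<N$, satisfies $(1-1/x)n\le n'\le n$, and then $M_{i,n}\ge G_{i,n'}$. By (6) and a union bound, for $z\ge0$,
$$\mathbb P(\zeta_i>z)\le Ne^{-(b+z)^2}=K^{-1}e^{-z^2-2bz}.$$
Consequently
$$\mathbb E\,e^{\zeta_i^2}\le1+\frac1K\int_0^\infty2ze^{-2bz}\,dz\le1+\frac1K.\tag{7}$$

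**Cost of a Mistake:** Call arm $j$ *wrong at $n$* if the average of its first $n$ samples mis-classifies it. Define
$$A_j=\max\{nd_j+M_{j,n}:\ 1\le n\le T,\ j\text{ is wrong at }n\},$$
with $\max\emptyset=-\infty$. This variable depends only on the samples of arm $j$. We claim that
$$\mathbb P(A_j\ge y)\le(1+2eNx)\,e^{-y}\qquad\text{for all }y\le x.\tag{8}$$
In this module $x$ may be any number at least $1$, with $N=\lceil x\log(T+1)\rceil$.

Drop the subscript $j$. We may assume $y>0$. We may also assume $d<\infty$, since otherwise Chernoff's bound shows that the arm is almost surely never wrong.

First, there is a law $Q$ on $[0,1]$ with mean $\tau$ such that
$$\mathbb P(B)\le e^{-nd}\,\mathbb Q(B)\tag{9}$$
for every event $B$ that is determined by the first $n$ samples and on which the arm is wrong at $n$. Here $\mathbb Q$ denotes i.i.d. sampling from $Q$. To see this, note that $(r-\tau)\sum_{z\le n}(X_z-\tau)\le0$ on $B$. There are two cases.

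- If $Y$ takes both signs, the infimum defining $d$ is attained at some $\eta$ whose sign is opposite to that of $r-\tau$. The tilted law $dQ=e^{\eta Y+d}d\nu$ has mean $\tau$, and the likelihood ratio of $\mathbb Q$ to $\mathbb P$ is at least $e^{nd}$ on $B$.
- Otherwise $e^{-d}=\nu(\{\tau\})$, and on $B$ all $n$ samples almost surely equal $\tau$. We take $Q$ to be the point mass at $\tau$.

Second, we show that
$$\mathbb Q(M_T\ge g)\le2Ne^{1-g}\qquad(0\le g\le x).\tag{10}$$
For $\lambda=u/\tau$ with $u\in[0,1]$, the sum in the definition of $G_n$ is
$$F_n(u)=\sum_{z\le n}\log(1-u+uX_z/\tau).$$
This function is concave and $F_n(0)=0$. Let $u_k=e^{-k/x}$ for $1\le k\le N$, so that $u_N\le1/(T+1)$. Suppose $F_n(u)\ge g$ for some $n\le T$.

- If $u\ge u_N$, some $k$ has $1-1/x\le u_k/u\le1$. Concavity gives $F_n(u_k)\ge(1-1/x)g\ge g-1$.
- If $u<u_N$, then $1-u+uX/\tau\le(1-u_N+u_NX/\tau)/(1-u_N)$. Hence $F_n(u_N)\ge g-T\log(1+1/T)\ge g-1$.

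Under $\mathbb Q$, each sequence $e^{F_n(u_k)}$ is a nonnegative martingale with mean one; these are the betting martingales studied by Waudby-Smith and Ramdas [2024]. By Ville's inequality, each reaches $e^{g-1}$ with probability at most $e^{1-g}$. Negative $\lambda$ is handled by reflection, and (10) follows.

Finally, let $B_n$ be the event that $n$ is the first index at which the arm is wrong and $nd+M_n\ge y$. These events are disjoint. On $B_n$ with $n\le T$ we have $e^{-nd}\le e^{\min(M_T,y)-y}$. By (9),
$$\mathbb P(A\ge y)\le e^{-y}\,\mathbb E_{\mathbb Q}\,e^{\min(M_T,y)}=e^{-y}\Big(1+\int_0^ye^g\,\mathbb Q(M_T>g)\,dg\Big).\tag{11}$$
Inserting (10) proves (8).

**Combining the Modules:** If $\sqrt{x-1}\le b$, then $x\le4b^2$ and the asserted bound exceeds one. So assume $\sqrt{x-1}>b$.

Suppose arm $j$ is mis-classified at time $T$. Put $w_j=n_j(T)/T$ and $w_i=m_i/T$ for $i\ne j$, so that $\sum_iw_i=(T-K+1)/T\le1$. Let $a_i=\sqrt{(1-1/x)Tw_i/h_i}$ and $V_j=\sum_{i\ne j}\zeta_i^2$. Then
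$$\begin{aligned}
(\sqrt{x-1}-b)^2&\overset{(a)}\le\sum_iw_i(a_i-b)_+^2\\
&\overset{(b)}\le n_j(T)d_j+\sum_{i\ne j}w_i\big(\sqrt{M_{i,m_i}}+\zeta_i\big)^2\\
&\overset{(c)}\le n_j(T)d_j+\sum_{i\ne j}\frac{w_i}{1-w_i}M_{i,m_i}+V_j\\
&\overset{(d)}\le A_j+V_j.
\end{aligned}$$
The steps hold for the following reasons.

- For (a), Cauchy–Schwarz gives $\sum_iw_ia_i^2\ge(1-1/x)(T-K+1)^2/(TH)\ge x-1$. Minkowski's inequality and $\sum_iw_i\le1$ give $(\sum_iw_ia_i^2)^{1/2}\le b+(\sum_iw_i(a_i-b)_+^2)^{1/2}$.
- Step (b) uses the definition of $\zeta_i$ for $i\ne j$, and $d_j\ge1/h_j$ for arm $j$.
- Step (c) is the inequality $w(\alpha+\beta)^2\le\frac w{1-w}\alpha^2+\beta^2$, valid for $0\le w<1$.
- Step (d) is (2), together with the definition of $A_j$.

The variables $A_j$ and $V_j$ are independent, and $\mathbb E e^{V_j}\le e$ by (7). Apply (8) conditionally on $V_j$ and sum over $j$:
$$\mathbb E[\mathcal L(T)]\le eK(1+2eNx)\,e^{-(\sqrt{x-1}-b)^2}\le e^2K(1+2eNx)\,e^{-b^2}e^{-x+2b\sqrt x}.$$
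Since $e^{b^2}=KN$ and $e^2(1+2e)<48$, the theorem follows. ∎

**Remark.** Theorem 1 improves on the AugUCB bound at every budget. Since $H\ge K/2$, we have $T/H-4\le x\le T$. For $x\ge1$, use $N\le T^2$ and $2b\sqrt x\le x/2+2b^2$ to get $\mathbb E[\mathcal L(T)]\le(2KT)^7e^{-T/(2H)}$. A probability is at most its seventh root, so
$$\mathbb E[\mathcal L(T)]\le2KT\exp\Big(-\frac T{14H}\Big).$$
This is trivially true for $x<1$ as well. By (1), for all $K\ge4$ it is smaller than the bound $2KT\exp(-T/(4096\log(K\log K)H_{\sigma,2}))$ of Mukherjee et al. [2017].

Keeping $d_i$ and $D_i$ in place of their lower bounds gives a finer exponent. With $w$ ranging over the probability simplex and $0\cdot\infty=0$, define
$$\Gamma(\nu)=\min_{j\in\mathcal A}\ \inf_w\Big\{w_jd_j+\sum_{i\ne j}w_iD_i(w_i)\Big\}.$$
By (5) and Cauchy–Schwarz,
$$\Gamma(\nu)\ge\inf_w\sum_iw_iD_i(w_i)\ge1/H.\tag{12}$$
For comparison, a static allocation $w$ that reports the empirical classification has exponent $\min_iw_id_i$ on Gaussian arms [Degenne, 2023, Theorem 1]. The best choice of $w$ requires the gaps and gives $(\sum_i1/d_i)^{-1}$.

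**Theorem 2.**

*(a) For rewards in $[0,1]$, IdleKL satisfies $\mathcal E(\nu)\ge\Gamma(\nu)$.*

*(b) Let the arms be Gaussian with known variances $\sigma_i^2>0$, so that $d_i=\Delta_i^2/(2\sigma_i^2)$. Run Algorithm 1 with $G_{i,n}=(\sum_{z\le n}(X_{i,z}-\tau))^2/(2n\sigma_i^2)$. Then on every instance,*
$$\mathcal E(\nu)\ge\min_j\min_w\Big\{w_jd_j+\sum_{i\ne j}w_i^2d_i\Big\}>\Big(\sum_i\frac1{d_i}\Big)^{-1}.$$

**Proof.** (a) Taking $x=T^2$ in (8) gives
$$\mathbb P(A_j\ge y)\le C_T\big(e^{-y}+e^{-T^2}\big)\qquad\text{for all }y\ge0,\tag{13}$$
where $C_T$ grows polynomially in $T$.

Fix an arm $j$ with $d_j<\infty$; the other arms are almost surely never wrong. Fix also a possible value $(n_i)$ of the final counts, and let $m_i=n_i-1$. If these counts occur and $j$ is mis-classified, then (2) gives
$$A_j\ge n_jd_j+\sum_{i\ne j}\frac{m_i}{T-m_i}G_{i,m_i}.$$
The counts here are deterministic, so the random variables in this inequality are independent. By (13) and (4), its probability is at most
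$$C_T\exp\Big(-n_jd_j-\sum_{i\ne j}m_iD_i(m_i/T)\Big)+C_Te^{-T^2}.$$
There are at most $KT^K$ choices of $j$ and $(n_i)$. As $T\to\infty$, every limit point of the vectors $(n_j/T,(m_i/T)_{i\ne j})$ lies in the simplex. By compactness, it suffices to check that the objective defining $\Gamma$ is lower semicontinuous on $[0,1]^K$.

On $[0,1)$, each $D_i$ is a supremum of continuous functions. At $w=1$, put $\theta=w/(1-w)$ and $\lambda=-\eta/\theta$ for a fixed $\eta$. Then $(1+\lambda Y_i)^{-\theta}\to e^{\eta Y_i}$ uniformly as $w\uparrow1$, so $\liminf_{w\uparrow1}D_i(w)\ge d_i$. This proves (a).

(b) Inequality (2) is unchanged. A Gaussian integral gives $\mathbb Ee^{-\theta G_{i,n}}=(1+\theta)^{-1/2}e^{-nwd_i}$, so (4) holds with $wd_i$ in place of $D_i(w)$.

Inequality (9) holds with the tilted law $Q=\mathcal N(\tau,\sigma_j^2)$. A union bound gives $\mathbb Q(M_{j,T}\ge g)\le2Te^{-g}$, so (11) again implies (13). The proof of (a) now yields the first inequality.

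For the second, note that
$$w_jd_j+\sum_{i\ne j}w_i^2d_i\ge\sum_iw_i^2d_i\ge\Big(\sum_i1/d_i\Big)^{-1}.$$
Equality on the left requires $w_j\in\{0,1\}$. Equality on the right requires $w_i\propto1/d_i$, and hence $0<w_j<1$. The two cannot hold together, and the minimum is attained. ∎

We turn to lower bounds. A *strategy* is any algorithm, possibly randomized and possibly given $T$. Let $\nu^{(R)}$ be the instance containing $R$ copies of each arm of $\nu$.

**Theorem 3.** *Let $c>1$ and $\tau\in(0,1)$, and let rewards lie in $[0,1]$.*

*(a) For every $K\ge2$ and every strategy, some $K$-armed instance $\nu$ has*
$$\mathcal E(\nu)<\frac c{2H_{\rm EVT}(\nu)}\le\frac c{H(\nu)}.$$

*(b) Let $\nu$ be any instance. For all sufficiently large $R$ and every strategy, there is an instance $\nu'$, differing from $\nu^{(R)}$ in at most one arm, with $\mathcal E(\nu')<c\,\Gamma(\nu')$.*

**Proof.** We use changes of a single arm, as in Degenne [2023]. For instances $\mu,\mu'$ and any event $B$ observable at time $T$, the change-of-measure inequality [Garivier et al., 2019] states that
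$$\sum_i\mathbb E_\mu[n_i(T)]\,\mathrm{KL}(\mu_i\|\mu_i')\ge\mathrm{kl}\big(\mathbb P_\mu(B),\mathbb P_{\mu'}(B)\big)\ge\mathbb P_\mu(B)\log\frac1{\mathbb P_{\mu'}(B)}-\log2.$$
Suppose $\mathcal E(\mu)>0$, and suppose $\mu'$ changes only arm $k$, moving it across the threshold. Take $B$ to be the event that the output is correct for $\mu$. Then $\mathbb P_\mu(B)\to1$, so whenever the divergence is finite,
$$\mathcal E(\mu')\le\mathrm{KL}(\mu_k\|\mu'_k)\,\liminf_{T\to\infty}\frac{\mathbb E_\mu[n_k(T)]}T.\tag{14}$$

(a) Fix arms $2,\dots,K$, and fix a law $Q$ with mean $\tau$ and variance $\sigma^2>0$. For small $|\delta|$, let $Q_\delta$ have density $1+\delta(X-\tau)/\sigma^2$ with respect to $Q$. Its mean is $\tau+\delta$. Let arm 1 have law $Q_{-\Delta^2}$ in $\mu$ and $Q_\Delta$ in $\mu'$.

If $\mathcal E(\mu)=0$, then $\mu$ is the required instance. Otherwise (14) and a second-order expansion give, as $\Delta\to0$,
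$$\mathcal E(\mu')\le\mathrm{KL}(Q_{-\Delta^2}\|Q_\Delta)=(1+o(1))\frac{\Delta^2}{2\sigma^2}=\frac{1+o(1)}{2H_{\rm EVT}(\mu')}.$$
A sufficiently small $\Delta$ proves (a).

(b) Let $\kappa_i\in(0,\infty)$ be the infimum of $\mathrm{KL}(\nu_i\|Q)$ over laws $Q$ on $[0,1]$ whose mean lies strictly on the other side of $\tau$. Put $H_{\rm KL}=\sum_i1/\kappa_i$. The duality theorem of Honda and Takemura [2010] states that
$$\kappa_i=\max_{\lambda\in\Lambda}\mathbb E\log(1+\lambda Y_i).$$
By concavity, the supremum over the interior of $\Lambda$ is the same. Differentiating at $w=0$ for each fixed interior $\lambda$ therefore gives $\liminf_{w\downarrow0}D_i(w)/w\ge\kappa_i$.

Choose $\epsilon>0$ with $(1+\epsilon)^2<c$. Choose laws $Q_i$ on the other side of $\tau$ with $\mathrm{KL}(\nu_i\|Q_i)\le(1+\epsilon)\kappa_i$. Choose $\delta>0$ such that $D_i(w)\ge w\kappa_i/(1+\epsilon)$ for all $i$ and all $w\le\delta$. Let $\bar h$ be the largest value of $h$ among the $2K$ laws $\nu_i,Q_i$.

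If $\mathcal E(\nu^{(R)})=0$, take $\nu'=\nu^{(R)}$. Otherwise consider the $RK$ instances obtained by replacing one copy of some $\nu_i$ with $Q_i$. Apply (14) to each, divide by $(1+\epsilon)\kappa_i$, and sum. The expected counts add up to $T$, so one of these instances $\nu'$ satisfies
$$\mathcal E(\nu')\le\frac{1+\epsilon}{RH_{\rm KL}}.$$

Now bound $\Gamma(\nu')$ using (12). If some weight exceeds $\delta$, then $\sum_kw_kD_k(w_k)\ge\delta^2/\bar h$ by (5). If none does, Cauchy–Schwarz bounds this sum from below by $((1+\epsilon)RH_{\rm KL}+\bar h)^{-1}$. For large $R$ the second bound is the smaller, so
$$\Gamma(\nu')\ge\frac1{(1+\epsilon)RH_{\rm KL}+\bar h}.\tag{15}$$
The ratio of the last two bounds tends to $(1+\epsilon)^2<c$ as $R\to\infty$, and it does not depend on the strategy. ∎

The argument for (15) also applies to $\nu^{(R)}$ itself. With many arms, IdleKL thus attains an exponent of at least $(1-o(1))/H_{\rm KL}(\nu^{(R)})$. The quantity $1/H_{\rm KL}=\max_w\min_iw_i\kappa_i$ is the rate that appears in the fixed-confidence lower bound.

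## 4 Numerical Comparison

We evaluate the proved exponents; no simulations are reported.

**Example 1:** Take $K=100$ arms in $[0,1]$ with $\tau=0.5$, common gap $0.05$ and common standard deviation $\sigma$. Table 2 lists the reciprocals of the explicit exponents in Table 1. Each entry is the asymptotic number of pulls needed to reduce the bound by a factor $e$. Lower-order terms, which matter at moderate budgets, are omitted for all algorithms.

**Table 2: Pulls per unit of exponent (smaller is better).**

| $\sigma$ | AugUCB | UCBEV | APT variant | IdleKL (Theorem 1) |
|---|---|---|---|---|
| 0.4 | $1.1\times10^9$ | $2.2\times10^7$ | 80,000 | 16,800 |
| 0.2 | $7.6\times10^8$ | $1.5\times10^7$ | 80,000 | 7,200 |
| 0.1 | $6.3\times10^8$ | $1.3\times10^7$ | 80,000 | 4,800 |

**Example 2:** Take $K$ Gaussian arms with a common value $d_i=d$. The static oracle has exponent $d/K$. Theorem 2(b) guarantees $3d/4$ for $K=2$ and $d/(K-1)$ for $K\ge3$. If instead one arm is much harder than all the others together, the guaranteed ratio to the oracle tends to one. This agrees with the worst-case lower bound of Degenne [2023].

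## 5 Conclusion

Dividing each arm's evidence by its idle time gives an anytime thresholding algorithm that adapts to unknown gaps and variances with the best possible constant in the exponent. For Gaussian rewards with known variances, it strictly outperforms the static oracle on every instance.

Our lower bounds exclude any uniform improvement by a constant factor. They do not show that $\Gamma$ cannot be raised on an individual instance with few arms. Describing all achievable exponents for fixed $K$ remains open, as does the necessity of the square-root term in Theorem 1.
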